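# Beyond Means: Learning from Randomly Collected Data Requires a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A known random collection process can make averages estimable even when the data values are adversarial. We determine when it also permits learning. Among all processes under which bounded means can be estimated with root-mean-square error $r$, the largest minimax excess risk of a hypothesis class equals an approximate factorization norm of that class, up to universal constants. Consequently, a binary class is learnable whenever means are estimable if and only if it embeds into halfspaces with a positive margin. For these classes, learning and mean estimation are possible under exactly the same processes, provided the target sets grow. Every other binary class, including thresholds on the line, has excess risk at least $1/4-o(1)$ under processes for which each fixed binary attribute looks exchangeable. The lower bounds hold for unrestricted learners that know the process and see the raw records. When the target is the whole population and a weighted sample average is accurate, a one-sided version of the norm determines how well the risks of all hypotheses can be evaluated.

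## 1 Introduction

Training data are often collected through referrals, clusters, or time windows. Independence is then implausible, but the collection process may be known. Chen, Valiant and Valiant [1] model this situation by fixing arbitrary data values and drawing a sample set and a target set from a known joint distribution, which we call a design. They ask which designs permit accurate estimation or learning on worst-case data. They give an algorithm for estimating means and reduce least-squares regression to it. It has remained unclear which other learning problems are solvable whenever means are estimable.

Finite VC dimension is not enough. Place one positive and one negative individual at each point of the plane $\mathbb F_q^2$, and sample everyone on a random line. The sample mean estimates every bounded population mean with squared error at most $1/(q+1)$. Now assign features in $\mathbb F_q^3$ through two random affine maps, one for each label. Some plane classifies almost everyone correctly, and planes have VC dimension at most three. Yet each feature off the sampled line is uniformly distributed given the sample, so every learner has excess risk at least $1/2-1/q$ (Appendix D.1).

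We resolve the question class by class. The relevant quantity measures how well the hypotheses can be approximated by bounded linear functionals of one feature map. Such an approximation reduces learning to estimating a single vector mean. We show that, in the worst case over designs, no procedure improves on this reduction by more than a constant factor.

**Contributions.**

1. **Sharp bounds for every class.** We determine the worst-design error of agnostic learning and of simultaneous risk evaluation at every level of mean-estimation accuracy. The bounds contain no logarithmic or dimension-dependent factors (Section 3).
2. **A margin dichotomy.** Mean estimation characterizes the designs that permit learning a binary class exactly when the class has a positive margin. We also obtain tight rates for thresholds, parities, and a ReLU unit (Section 4).
3. **Whole-population targets.** When a weighted sample average estimates the population mean, approximation from above replaces uniform approximation in the characterization of risk evaluation (Section 5).

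**Positioning.** Work on general designs treats means and least squares [1, 2] or causal contrasts [3, 4]. Selective prediction and selective learning treat particular chronological designs [5–8]. Factorization norms and margins are known to govern communication complexity [9, 10], vector-valued operator bounds [11], and noninteractive local privacy [12–14]. We use the duality from that literature. The new difficulty is that our learner has no privacy, query, or communication constraint. Appendix E gives a fuller comparison.

## 2 Learning under a Known Design

### 2.1 Population and collection process

A *design* $P$ consists of a finite population $[n]$ and a distribution over pairs $(A,B)$ of subsets, with $B\ne\emptyset$. Data values are fixed before $(A,B)$ is drawn. A procedure knows $P$ and observes $A$, $B$, and the values on the sample $A$. Write $\bar x_B$ for the average of $x$ over the target $B$. The mean-estimation error $\rho(P)\in[0,1]$ is defined by

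$$
\rho(P)^2=\inf_{\psi}\ \sup_{x\in[-1,1]^n}\mathbb E\big(\psi(A,B,x_A)-\bar x_B\big)^2,
$$

where $\psi$ ranges over all estimators.

For *learning*, let $H\subseteq[-1,1]^U$ be a nonempty class on an arbitrary feature space $U$. Individual $i$ has a record $(u_i,y_i)\in U\times\{\pm1\}$. Define

$$
L_B(h)=\frac1{|B|}\sum_{i\in B}\frac{1-y_ih(u_i)}2,
\qquad
\mathcal E(P,H)=\inf_{\hat h}\ \sup_{(u,y)}\ \mathbb E\Big[L_B(\hat h)-\inf_{h\in H}L_B(h)\Big].
$$

For binary $h$, this is zero-one loss. The learner may output any function $\hat h:U\to[-1,1]$.

For *evaluation*, let $F\subseteq[-1,1]^U$ be a nonempty class, such as the losses of a family of models. Individual $i$ has a record $u_i\in U$. Define

$$
\mathcal V(P,F)=\inf_{\hat L}\ \sup_{u}\ \mathbb E\sup_{f\in F}\Big|\hat L(f)-\frac1{|B|}\sum_{i\in B}f(u_i)\Big|.
$$

All three errors are convex in the output, so deterministic procedures suffice.

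### 2.2 Factorization profile and objective

We study what an accuracy guarantee for means implies for the other two tasks:

$$
\mathcal E^*_H(r)=\sup_{P:\ \rho(P)\le r}\mathcal E(P,H),
\qquad
\mathcal V^*_F(r)=\sup_{P:\ \rho(P)\le r}\mathcal V(P,F).
$$

An $(\varepsilon,\Lambda)$-*representation* of a bounded real class $G$ on $U$ consists of vectors in a Hilbert space such that

$$
\|\phi(u)\|\le1,\qquad \|w_g\|\le\Lambda,\qquad |g(u)-\langle w_g,\phi(u)\rangle|\le\varepsilon
$$

for all $g\in G$ and $u\in U$. The *factorization profile* is

$$
K_G(r)=\inf\{\varepsilon+r\Lambda:\ G\text{ has an }(\varepsilon,\Lambda)\text{-representation}\}.
$$

The smallest $\Lambda$ for a given $\varepsilon$ is the approximate $\gamma_2$ norm. Directly from the definition, $K_G(tr)\ge tK_G(r)$ for $0<t\le1$.

## 3 Sharp Bounds for Every Class

**Theorem 1 (Learning and evaluation from estimable means).** Let $r>0$.

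(a) For any $H\subseteq[-1,1]^U$ and $h_0\in H$, put $G=H-h_0=\{h-h_0:h\in H\}$. Then

$$
\tfrac18K_G(r)\le\mathcal E_H^*(r)\le\sqrt{\pi/2}\,K_G(r).
$$

(b) For any $F\subseteq[-1,1]^U$ and $u_0\in U$, put $G=\{f-f(u_0):f\in F\}$. Then

$$
\tfrac14K_G(r)\le\mathcal V_F^*(r)\le\sqrt{\pi/2}\,K_G(r).
$$

The upper bound in (a) uses learners whose outputs lie in $H$. The lower bound in (a) persists if the learner also sees the features of the target individuals. Both lower bounds use designs under which the ordinary sample mean has error at most $r$.

For the upper bounds, Gaussian averaging turns any scalar estimator into an estimator of a Hilbert-space mean. A representation of the class then converts this vector into estimates of all risks (Appendix A).

For the lower bounds, duality supplies a small or large perturbation of the labels that correlates with a random hypothesis but has little effect on any fixed statistic. We apply it to the target with a random sign. This alone does not defeat a learner, because the learner knows which individuals belong to the target and could infer the sign from them.

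To conceal the sign, each individual is indexed by a long list of possible records, and one secret coordinate of the list is the true record. Every coordinate receives an independent perturbation. The observed records match many coordinates, whose signs cancel. The perturbations act on orthogonal Fourier components, so adding coordinates does not increase the bound on mean-estimation error (Appendix B).

## 4 Margins and Learning Rates

### 4.1 Which classes are learnable

A binary class $H\subseteq\{\pm1\}^U$ has *margin* $\gamma>0$ if there are Hilbert-space vectors $w_h,\phi(u)$ of norm at most one such that

$$
h(u)\langle w_h,\phi(u)\rangle\ge\gamma\qquad\text{for all }h\in H,\ u\in U.
$$

This is a property of the class. The population labels remain arbitrary.

**Theorem 2 (Margin dichotomy).** Let $H\subseteq\{\pm1\}^U$ contain at least two hypotheses.

(a) Every design satisfies $\rho(P)^2\le16\big(\mathcal E(P,H)+\mathbb E|B|^{-1/2}\big)$.

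(b) If $H$ has margin $\gamma>0$, every design satisfies $\mathcal E(P,H)\le11\,\rho(P)^{\gamma^2/2}$.

(c) Suppose $H$ has no positive margin. For every integer $m\ge1$ and $\delta>0$, there is a design with disjoint sets $A=\{i_1,\ldots,i_m\}$ and $B=\{i_{m+1},\ldots,i_{2m}\}$, each of size $m$, such that

$$
\rho(P)\le3/\sqrt m,\qquad \mathcal E(P,H)\ge1/4-\delta.
$$

For every $x\in\{0,1\}^n$, the law of $(x_{i_1},\ldots,x_{i_{2m}})$ is within total variation distance $\delta$ of an exchangeable law. If $H=-H$, the excess risk can be made at least $1/2-\delta$.

Consider sequences of designs with $\mathbb E|B|^{-1/2}\to0$. For a class with positive margin, consistent learning is possible exactly when consistent mean estimation is possible. For every other binary class, this equivalence fails.

The perceptron bound shows that a class with positive margin has finite Littlestone dimension, and hence finite VC dimension. Thresholds on the line have no positive margin, so part (c) applies to them.

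### 4.2 Explicit rates

**Corollary 1.** For $0<r\le1/2$, the middle column gives $\mathcal E_H^*(r)$ up to universal constants.

| Class | Worst design with mean error $r$ | Independent sample of size $r^{-2}$ |
|---|---|---|
| $\langle w,u\rangle$ on the unit ball of $\ell_2$ | $r$ | $O(r)$ |
| Thresholds on $d\ge2$ points | $\min\{1,r\log d\}$ | $O(r)$ |
| Parities on $k\ge1$ bits | $\min\{1,r2^{k/2}\}$ | $O(r\sqrt k)$ |
| $\max\{0,\langle w,u\rangle\}$ on the unit ball of $\ell_2$ | $1/\log(1/r)$ | $O(r)$ |

In the first and last rows, $w$ also ranges over the unit ball. The last column lists the standard VC and Rademacher bounds for comparison. Under independent sampling, composing linear predictors with a ReLU preserves the rate. Under general designs, it makes the required accuracy for means exponentially small in the reciprocal of the excess risk. Appendix C proves Theorem 2 and Corollary 1.

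## 5 Evaluating Risk on the Whole Population

The designs in Theorem 1 have random targets. Many surveys instead have $B=[n]$ and use a weighted sample average. Let $\mathcal V_F^{\rm pop}(r)$ be the supremum of $\mathcal V(P,F)$ over designs with $B=[n]$ for which some weighted average has worst-case root-mean-square error at most $r$. The weights depend on $A$, are nonnegative, and sum to one. The evaluator remains unrestricted.

Fix a finitely supported law $D$ on $U$, and write $Df$ for the mean of $f$ under $D$. An $(\varepsilon,\Lambda)$-*majorization* consists of a map $\phi$ into a Hilbert unit ball and, for each $f\in F\cup(-F)$, a function $\tilde f=a_f+\langle w_f,\phi(\cdot)\rangle$ such that

$$
a_f\in\mathbb R,\qquad \|w_f\|\le\Lambda,\qquad \tilde f\ge f\ \text{on }\operatorname{supp}D,\qquad D(\tilde f-f)\le\varepsilon.
$$

Define $S_F(r)=\sup_D\inf(\varepsilon+r\Lambda)$, where the infimum is over majorizations for $D$.

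**Theorem 3 (Whole-population evaluation).** For every $F\subseteq[-1,1]^U$ and $0<r\le1$,

$$
\tfrac18\big(S_F(r)-r\big)\le\mathcal V_F^{\rm pop}(r)\le\sqrt{\pi/2}\,S_F(r).
$$

The weighted sample averages achieve the upper bound.

Here the feature map may depend on the unknown population, because it is used only in the analysis. This extra freedom matters. Thresholds on the line satisfy $S_F(r)=O(r\log(1/r))$ as $r\to0$, although their evaluation error under random targets stays bounded away from zero. Applied to a loss class, Theorem 3 also bounds the excess risk of weighted empirical risk minimization by $\sqrt{2\pi}\,S_F(r)$. Appendix D gives the proofs.

## 6 Limitations

The sharp bounds take a supremum over designs with a given mean-estimation error. A particular design can be much more favorable. For classes without a margin, we do not characterize the individual designs that permit learning, so that part of the question in [1] remains open.

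The general lower-bound construction uses a population doubly exponential in the sample size, although the introductory example has quadratic size. It conceals the features of individuals outside $A\cup B$. For whole-population targets, our matching lower bound concerns evaluation only. All results are statistical and make no claim about running time.

## 7 Conclusion

The factorization profile determines, up to universal constants, how much learning accuracy follows from the ability to estimate means. For binary classes, that accuracy tends to zero exactly when the class has a positive margin. Learning any other binary class requires a property of the collection process beyond accurate estimation of each fixed average.

## Guide to the appendices

Appendices A and B prove the upper and lower bounds of Theorem 1. Appendix C derives the dichotomy and the rates. Appendix D treats whole-population targets. Appendix E discusses earlier work and the origins of the techniques.

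## A From Scalar Means to Learning

### A.1 Lifting an arbitrary estimator

**Lemma A.1.** Suppose $\psi$ has worst-case root-mean-square error at most $r$ under $P$. There is an estimator $\hat v$ such that, for all $v_1,\ldots,v_n$ in the unit ball of a Hilbert space,

$$
\mathbb E\|\hat v-\bar v_B\|^2\le\frac\pi2r^2.
$$

If $\psi$ is a weighted average, then $\hat v$ uses the same weights.

*Proof.* Let $X$ be a standard Gaussian vector on the span of the observed vectors. Put $x_i(X)=\|v_i\|\operatorname{sign}\langle X,v_i\rangle$ and define

$$
\hat v=\sqrt{\pi/2}\;\mathbb E_X\big[X\,\psi(A,B,x_A(X))\big].
$$

Taking $X$ on the span of all $n$ vectors gives the same $\hat v$, because the added orthogonal component is independent and centered. Use this larger span for the analysis. Then $x(X)\in[-1,1]^n$ is independent of $(A,B)$.

Since $\mathbb E_X[Xx_i(X)]=\sqrt{2/\pi}\,v_i$, we have

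$$
\hat v-\bar v_B=\sqrt{\pi/2}\;\mathbb E_X[Xe(X)],
\qquad e(X)=\psi(A,B,x_A(X))-\overline{x(X)}_B.
$$

For each unit vector $a$, Cauchy–Schwarz gives $\mathbb E_X[\langle a,X\rangle e(X)]\le(\mathbb E_Xe^2)^{1/2}$. Hence $\|\hat v-\bar v_B\|^2\le(\pi/2)\mathbb E_Xe^2$. Average over $(A,B)$ and apply the guarantee for $\psi$ at each fixed $X$. The last claim follows by linearity. ∎

### A.2 Upper bounds in Theorem 1

Fix a design with $\rho(P)\le r$, a scalar estimator with error at most $r'>r$, and an $(\varepsilon,\Lambda)$-representation of $G$.

For learning, apply Lemma A.1 to $v_i=y_i\phi(u_i)$. Write $w_h$ for the vector representing $h-h_0$. Then

$$
\big|L_B(h)-L_B(h_0)+\tfrac12\langle w_h,\bar v_B\rangle\big|\le\varepsilon/2.
$$

Choose $\hat h\in H$ that maximizes $\langle w_h,\hat v\rangle$ to within $\eta>0$. For every $h\in H$,

$$
L_B(\hat h)-L_B(h)\le\varepsilon+\Lambda\|\hat v-\bar v_B\|+\eta/2.
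$$

For evaluation, apply the lemma to $v_i=\phi(u_i)$ and output $\hat L(f)=f(u_0)+\langle w_f,\hat v\rangle$, where $w_f$ represents $f-f(u_0)$. The error is at most $\varepsilon+\Lambda\|\hat v-\bar v_B\|$ for all $f$.

In both cases, take expectations, let $r'\downarrow r$ and $\eta\downarrow0$, and optimize the representation. ∎

## B Hard Designs

### B.1 Dual witnesses

**Lemma B.1 (Finite restrictions).** For $r>0$, $K_G(r)$ is the supremum of the profiles of the finite submatrices of $(g(u))_{g,u}$.

*Proof.* Restriction cannot increase the profile. Conversely, let $\kappa$ exceed all the finite profiles. Consider triples $(\varepsilon,\Lambda,\Gamma)$, where $\varepsilon,\Lambda\ge0$, $\varepsilon+r\Lambda\le\kappa$, and $\Gamma$ is a symmetric kernel on $G\sqcup U$ with entries bounded in absolute value by $\max\{1,\kappa/r\}^2$. These triples form a compact space in the product topology.

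Require that $\Gamma$ be positive semidefinite on finite sets and that

$$
\Gamma(g,g)\le\Lambda^2,\qquad \Gamma(u,u)\le1,\qquad |g(u)-\Gamma(g,u)|\le\varepsilon.
$$

These constraints are closed, and every finite collection is satisfiable. Thus all are satisfiable. A positive semidefinite kernel is a Gram kernel, so $K_G(r)\le\kappa$. ∎

For the rest of this appendix, $G$ and $U$ are finite. Let $\gamma_2(M)$ be the least $\Lambda$ for which a matrix $M$ has a $(0,\Lambda)$-representation. This is a norm [9], with dual

$$
\gamma_2^*(\nu)=\max_{\|w_g\|,\|\phi_u\|\le1}\ \sum_{g,u}\nu(g,u)\langle w_g,\phi_u\rangle.
$$

**Lemma B.2 (Dual factorization).** For every matrix $\nu$, there are probability vectors $p_1$ on $G$ and $p_2$ on $U$ such that

$$
|a^\top\nu b|\le\gamma_2^*(\nu)\,\|a\|_{L_2(p_1)}\|b\|_{L_2(p_2)}\qquad\text{for all }a,b.
$$

*Proof.* Assume $\nu\ne0$. In terms of the Gram matrix, the definition of $\gamma_2^*$ is a strictly feasible semidefinite program. Its dual gives numbers $d_g,d_u\ge0$ with total $\gamma_2^*(\nu)$ such that

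$$
a^\top\nu b\le\sum_gd_ga_g^2+\sum_ud_ub_u^2.
$$

Replace $(a,b)$ by $(ta,\pm b/t)$ and optimize $t$. This bounds $|a^\top\nu b|$ by twice the geometric mean of the two sums. Normalize the two weight vectors and use $2\sqrt{D_1D_2}\le D_1+D_2$ for their totals. ∎

**Lemma B.3 (A weakly detectable perturbation).** Let $r_0>0$, $\tau\in(0,1)$, and $\sigma=\tau r_0/(1-\tau)$. There are a law $\mu$ on $G\times U$ and a function $\theta:G\times U\to[-1,1]$ such that

$$
\mathbb E_\mu[\theta(g,u)g(u)]=\tau K_G(r_0), \tag{B.1}
$$

$$
|\mathbb E_\mu[\theta(g,u)a(g)b(u)]|\le\sigma\|a\|_{L_2(\mu_G)}\|b\|_{L_2(\mu_U)}\quad\text{for all }a,b. \tag{B.2}
$$

Here $\mu_G$ and $\mu_U$ are the marginals.

*Proof.* The profile $K_G(r_0)=\min_M\{\|G-M\|_{\max}+r_0\gamma_2(M)\}$ is the infimal convolution of two norms. Its dual norm is therefore $\max\{\|\nu\|_1,\gamma_2^*(\nu)/r_0\}$, where $\|\cdot\|_1$ is entrywise. Choose $\nu$ with

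$$
\|\nu\|_1\le1,\qquad\gamma_2^*(\nu)\le r_0,\qquad\langle\nu,G\rangle=K_G(r_0).
$$

With $p_1,p_2$ from Lemma B.2, set

$$
\mu=\tau|\nu|+(1-\tau\|\nu\|_1)\,p_1\otimes p_2,\qquad \theta=\tau\nu/\mu,
$$

where $0/0=0$. Then $|\theta|\le1$ and (B.1) holds. Since $\mu_G\ge(1-\tau)p_1$ and $\mu_U\ge(1-\tau)p_2$, Lemma B.2 gives (B.2). ∎

### B.2 The product design

Fix positive integers $m,N$ and put $Z=U\times\{\pm1\}$. The population index set is $Z^N\times[2m]$.

Draw a $2m\times N$ array with independent columns. For column $l$, first draw $g_l\sim\mu_G$ and an independent uniform sign $s_l$. Then draw its entries $(u_{jl},y_{jl})$ independently, with $u_{jl}\sim\mu(\cdot\mid g_l)$ and

$$
\mathbb E[y_{jl}\mid g_l,s_l,u_{jl}]=
\begin{cases}0,&j\le m,\\ s_l\theta(g_l,u_{jl}),&j>m.\end{cases}
$$

Let $\mathbf z_j\in Z^N$ be row $j$, and let $t_1,\ldots,t_{2m}$ be an independent uniform ordering of $[2m]$. Set $i_j=(\mathbf z_j,t_j)$. The first $m$ individuals form $A$, and the remaining $m$ form $B$.

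**Lemma B.4 (Means remain estimable).** For every $N$, the sample mean has worst-case squared error at most $\sigma^2+4/m$. For each $\{0,1\}$-valued $x$, the law of $(x_{i_j})_{j\le2m}$ is within total variation distance $m\sigma$ of an exchangeable law.

*Proof.* Write $\xi=(g_l,s_l)_{l\le N}$. Let $R_\xi$ and $Q_\xi$ be the conditional laws of a sample row and a target row. We first show that

$$
\mathbb E_\xi(Q_\xi f-R_\xi f)^2\le\sigma^2\qquad\text{for all }f:Z^N\to[-1,1]. \tag{B.3}
$$

Define operators from $L_2(\mu_U)$ to $L_2(\mu_G)$ by

$$
T_0b(g)=\mathbb E[b(u)\mid g],\qquad T_1b(g)=\mathbb E[\theta(g,u)b(u)\mid g].
$$

Both have norm at most one, and $\|T_1\|\le\sigma$ by (B.2). For $J\subseteq[N]$, let $T_J$ be the tensor product with $T_1$ in the coordinates of $J$ and $T_0$ elsewhere. Then $\|T_J\|\le\sigma$ whenever $J\ne\emptyset$.

Expand $f(\mathbf u,\mathbf y)=\sum_Jf_J(\mathbf u)\prod_{l\in J}y_l$. Conditional independence gives

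$$
Q_\xi f-R_\xi f=\sum_{J\ne\emptyset}\Big(\prod_{l\in J}s_l\Big)(T_Jf_J)(g_1,\ldots,g_N).
$$

The sign products are orthonormal and independent of the $g_l$. The second moment is therefore $\sum_{J\ne\emptyset}\|T_Jf_J\|^2\le\sigma^2\sum_J\|f_J\|^2\le\sigma^2$, by Parseval's identity. This proves (B.3).

Now fix population values $x(\mathbf z,t)\in[-1,1]$, and let $f$ be their average over $t$. Then

$$
\mathbb E[\bar x_B-\bar x_A\mid\xi]=Q_\xi f-R_\xi f.
$$

Put $c_t=R_\xi x(\cdot,t)$. Given $\xi$, distinct sample values have covariance $\operatorname{Cov}(c_{t_j},c_{t_{j'}})\le0$, because the $t_j$ are drawn without replacement. Hence $\operatorname{Var}(\bar x_A\mid\xi)\le1/m$. The same holds for $B$, so the difference has conditional variance at most $4/m$. Together with (B.3), this proves the first claim.

If all rows were drawn from $R_\xi$, the sequence would be exchangeable. For binary $x$, conditionally on $\xi$ and the ordering, this replacement changes its law by at most

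$$
\sum_{j>m}|(Q_\xi-R_\xi)x(\cdot,t_j)|
$$

in total variation. By (B.3), the expectation is at most $m\sigma$. ∎

### B.3 Concealing the sign

For $k\in[N]$, define *population $k$* by assigning record $z_k$ to individual $((z_1,\ldots,z_N),t)$. These $N$ populations are fixed before the design is drawn.

Let $\omega$ denote the entire draw of the design. Let $\alpha_l$ consist of the sample entries and the target features in column $l$. It takes at most $|Z|^{2m}$ values. In population $k$, the input to a procedure is a function of $(\omega,\alpha_k)$, and this function does not depend on $k$.

**Lemma B.5 (Cancellation across columns).** Let $\zeta_l\in\mathbb R^d$ be a fixed function of column $l$, including $g_l$ and $s_l$. Suppose $\|\zeta_l\|_2\le1$ and $\mathbb E[\zeta_l\mid\alpha_l]=0$. Every map $\Psi(\omega,\alpha)\in[-1,1]^d$ satisfies

$$
\frac1N\sum_{k=1}^N\mathbb E\langle\Psi(\omega,\alpha_k),\zeta_k\rangle\le\sqrt{d|Z|^{2m}/N}.
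$$

*Proof.* The vectors $W_k=(\mathbf 1\{\alpha_k=\alpha\}\zeta_k)_\alpha$ are independent and centered. They have Euclidean norm at most one and at most $d|Z|^{2m}$ coordinates. Grouping the sum by the value of $\alpha_k$ bounds the left side by

$$
\frac1N\mathbb E\Big\|\sum_kW_k\Big\|_1
\le\frac{\sqrt{d|Z|^{2m}}}N\Big(\mathbb E\Big\|\sum_kW_k\Big\|_2^2\Big)^{1/2}
\le\sqrt{d|Z|^{2m}/N}.\qquad∎
$$

### B.4 Lower bounds in Theorem 1

Restrict $G$ to a finite submatrix and use the design above. With $e_u$ denoting a standard basis vector, put

$$
\beta_l=\frac1m\sum_{j>m}y_{jl}e_{u_{jl}}\in\mathbb R^U.
$$

Then $\|\beta_l\|_2\le1$. The sign $s_l$ is independent of $(g_l,\alpha_l)$, and

$$
\mathbb E[\beta_l\mid g_l,s_l,\alpha_l]=\frac{s_l}m\sum_{j>m}\theta(g_l,u_{jl})e_{u_{jl}}.
$$

Together with (B.1), this gives

$$
\mathbb E[\beta_l\mid\alpha_l]=0,\qquad
\mathbb E[\langle g_l,\beta_l\rangle\mid s_l]=s_l\tau K_G(r_0). \tag{B.4}
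$$

**Learning.** In population $k$, $L_B(h)=(1-\langle h,\beta_k\rangle)/2$. Lemma B.5 with $\zeta_l=\beta_l$ bounds the learner's expected correlation $\langle\hat h,\beta_k\rangle$, averaged over $k$.

The comparator $h_0+\mathbf 1\{s_k=1\}g_k$ belongs to $H$. By (B.4), its expected correlation is $\tau K_G(r_0)/2$. Therefore

$$
\mathcal E(P,H)\ge\frac\tau4K_G(r_0)-\frac12\sqrt{|U||Z|^{2m}/N}. \tag{B.5}
$$

**Evaluation.** Take an evaluator with worst-case error $V$ and clip its outputs to $[-1,1]$. From population $k$, form two unlabeled populations: set $u_i^\pm=u_i$ if $y_i=\pm1$, and $u_i^\pm=u_0$ otherwise.

For each row $g$, fix $f\in F$ with $g=f-f(u_0)$. The target means of $f$ in the two populations differ by $\langle g,\beta_k\rangle$. Subtracting the two evaluations gives estimates $\hat\Delta(g)\in[-2,2]$ of these differences, with expected uniform error at most $2V$.

Apply Lemma B.5 with $\zeta_l=s_le_{g_l}$ and $\Psi=\hat\Delta/2$. By (B.4),

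$$
2V\ge\frac1N\sum_k\mathbb E\big[s_k\big(\langle g_k,\beta_k\rangle-\hat\Delta(g_k)\big)\big]
\ge\tau K_G(r_0)-2\sqrt{|G||Z|^{2m}/N}.
$$

**Parameters.** Take $\tau=1/2$ and $r_0<r$, so that $\sigma=r_0$. Choose $m$ with $r_0^2+4/m\le r^2$. Lemma B.4 gives $\rho(P)\le r$ for every $N$. Let $N\to\infty$ and take the supremum over finite submatrices using Lemma B.1. Finally, let $r_0\uparrow r$, using $K_G(r_0)\ge(r_0/r)K_G(r)$. ∎

## C The Dichotomy and Explicit Rates

### C.1 Operations on representations

Subtracting the vector for $h_0$ gives $K_{H-h_0}(r)\le2K_H(r)$. Adding the rank-one matrix with all rows equal to $h_0$ gives $K_H(r)\le K_{H-h_0}(r)+r$.

Let $p(t)=\sum_jc_jt^j$ have coefficient sum $C=\sum_j|c_j|>0$. For vectors $w,\phi$ of norm at most one, the maps

$$
w\mapsto\bigoplus_j\operatorname{sign}(c_j)\sqrt{C|c_j|}\,w^{\otimes j},
\qquad
\phi\mapsto\bigoplus_j\sqrt{|c_j|/C}\,\phi^{\otimes j} \tag{C.1}
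$$

give a $(0,C)$-representation of $p(\langle w,\phi\rangle)$.

### C.2 Proof of Theorem 2

**(a)** Choose a feature $u$ at which $H$ takes both signs, and give it to every individual. A prediction $s=\hat h(u)$ has excess loss $\lambda(s,\bar y_B)$, where $\lambda(s,v)=(|v|-sv)/2$ is $1$-Lipschitz in $v$. Fix a learner with worst-case excess risk $\delta$.

Given $x\in[-1,1]^n$ and $t\in[-1,1]$, draw independent labels with means $(x_i-t)/2$. Put $v_t=(\bar x_B-t)/2$. Conditionally on the design, $\mathbb E|\bar y_B-v_t|\le|B|^{-1/2}$. Hence

$$
\mathbb E\lambda(\hat h(u),v_t)\le\delta+\mathbb E|B|^{-1/2}. \tag{C.2}
$$

Let $p(t)$ be the expectation of $(1+\hat h(u))/2$ over the labels. It is a function of $(A,B,x_A,t)$, so $\psi=-1+\int_{-1}^1p(t)\,dt$ is an estimator. Put

$$
e(t)=|p(t)-\mathbf 1\{t<\bar x_B\}|,\qquad \Delta=\int_{-1}^1e(t)\,dt.
$$

Then $|\psi-\bar x_B|\le\Delta$, and the label expectation of $\lambda(\hat h(u),v_t)$ is $|v_t|e(t)$. Since $0\le e\le1$,

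$$
\frac12\int_{-1}^1|v_t|e(t)\,dt\ge\frac14\int_{-\Delta/2}^{\Delta/2}|t|\,dt=\frac{\Delta^2}{16}.
$$

Average (C.2) over uniform $t$ and take the infimum over learners.

**(b)** Fix $0<r\le1$, and let $d$ be the smallest positive odd integer with $d\ge\log_2(1/r)$. Let $p(t)$ be the expected majority of $d$ independent signs with mean $t$. By Hoeffding's inequality,

$$
|p(t)-\operatorname{sign}t|\le2e^{-d\gamma^2/2}\qquad\text{for }\gamma\le|t|\le1.
$$

The Fourier expansion of majority and Cauchy–Schwarz bound the coefficient sum of $p$ by $2^{d/2}\le2r^{-1/2}$. Applying (C.1) to the margin embedding gives

$$
K_H(r)\le2r^{\gamma^2/2}+2\sqrt r\le4r^{\gamma^2/2}.
$$

Now use Theorem 1 and $8\sqrt{\pi/2}<11$. Take $r=\rho(P)$, or let $r\downarrow0$ if $\rho(P)=0$.

**(c)** Suppose $H-h_0$ had an $(\varepsilon,\Lambda)$-representation with $\varepsilon<1$. The vectors $(w_h,1)/\sqrt{1+\Lambda^2}$ and $(\phi(u),h_0(u))/\sqrt2$ would give $H$ margin $(1-\varepsilon)/\sqrt{2(1+\Lambda^2)}$. Thus $K_{H-h_0}(r_0)\ge1$ for every $r_0>0$.

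Choose $\tau$ close to one. Then choose $r_0$ so small that $\sigma\le\min\{\delta/m,m^{-1/2}\}$. Lemma B.1 supplies a finite submatrix with profile at least $\tau$ at $r_0$. Lemma B.4 gives $\rho(P)^2\le5/m$ and the exchangeability claim. By (B.5), the excess risk is at least $\tau^2/4-o(1)$ as $N\to\infty$.

If $H=-H$, use $G=H$, whose profile is also at least one. The comparator $s_kg_k$ then gives $\tau^2/2-o(1)$ by (B.4). ∎

### C.3 Proof of Corollary 1

In each example, there are $h,h_0,u$ with $|h(u)-h_0(u)|\ge1$. This forces $\varepsilon+\Lambda\ge1$, so $K_{H-h_0}(r)\ge r$. By Section C.1, $K_{H-h_0}$ and $K_H$ agree within a factor of two. It suffices to estimate $K_H$, which is always at most one.

**Linear predictors.** The identity embedding gives $K_H(r)\le r$, matching the preceding lower bound.

For the next two classes, we use the following observation. If a $d\times d$ matrix $\nu$ has the same sign pattern as the binary matrix $H$, every representation satisfies

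$$
\|\nu\|_1=\langle\nu,H\rangle\le\varepsilon\|\nu\|_1+\Lambda d\|\nu\|_{\rm op}.
$$

Consequently,

$$
K_H(r)\ge\frac12\min\Big\{1,\frac{r\|\nu\|_1}{d\|\nu\|_{\rm op}}\Big\}. \tag{C.3}
$$

**Thresholds.** Let $h_t(u)=\operatorname{sign}(u-t+1/2)$ for $t,u\in[d]$. Each half-line is a disjoint union of $O(\log d)$ dyadic intervals, and each point lies in $O(\log d)$ such intervals. Their indicators give $\gamma_2(H)=O(\log d)$.

For the lower bound, take $\nu(t,u)=1/(u-t+1/2)$. Hilbert's inequality gives $\|\nu\|_{\rm op}\le\pi$, while $\|\nu\|_1=\Omega(d\log d)$. Apply (C.3).

**Parities.** Put $d=2^k$. The vectors $\phi(u)=(h(u))_h/\sqrt d$ and $w_h=\sqrt d\,e_h$ give $\gamma_2(H)\le\sqrt d$. For the lower bound, apply (C.3) to the Hadamard matrix $\nu=H$, which has $\|\nu\|_1=d^2$ and $\|\nu\|_{\rm op}=\sqrt d$.

**ReLU.** Write $t_+=(t+|t|)/2$. The Chebyshev expansion is

$$
|t|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\mathsf T_{2j}(t).
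$$

The recurrence for $\mathsf T_j$ bounds its coefficient sum by $3^j$. Truncating at $j=d$ and using (C.1) gives $K_H(r)\le1/d+2r9^d$. Taking $d$ to be a small multiple of $\log(1/r)$, rounded up, proves the upper bound.

Conversely, fix an $(\varepsilon,\Lambda)$-representation with maps $W$ and $\Phi$. Draw $w,u$ uniformly from $\{\pm k^{-1/2}\}^k$, with independent coordinate pairs of correlation $t$. Fourier expansion gives

$$
\mathbb E\langle W(w),\Phi(u)\rangle=\sum_jc_jt^j,
\qquad c_j=\sum_{|J|=j}\langle\widehat W(J),\widehat\Phi(J)\rangle.
$$

By Cauchy–Schwarz and Parseval's identity, $\sum_j|c_j|\le\Lambda$. Also $|\mathbb E\langle w,u\rangle_+-t_+|\le k^{-1/2}$. The degree-$d$ truncation therefore approximates $t_+$ on $[-1/2,1/2]$ within $\varepsilon+k^{-1/2}+\Lambda2^{-d}$.

Bernstein's theorem [19] states that every polynomial of degree at most $d\ge1$ differs from $|t|$ by $\Omega(1/d)$ somewhere on $[-1,1]$. Rescaling gives the same conclusion for $t_+$ on $[-1/2,1/2]$. Take $d=\lceil\log_2(1/r)\rceil$ and let $k\to\infty$. This yields $\varepsilon+r\Lambda=\Omega(1/\log(1/r))$. ∎

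## D Whole-Population Targets

### D.1 The introductory example

Let $q$ be prime. The population is $\{\pm1\}\times\mathbb F_q^2$, the target is everyone, and $A=\{\pm1\}\times\ell$ for a uniform affine line $\ell$.

Average the population values over the first coordinate. Each nonconstant character of $\mathbb F_q^2$ is constant along exactly one of the $q+1$ directions and averages to zero along the others. Parseval's identity therefore bounds the squared error of the sample mean by $1/(q+1)$.

Let $H$ consist of the $\pm1$ indicators of affine planes in $\mathbb F_q^3$. Any four coplanar points include one in the affine hull of the others, so the VC dimension is at most three.

Choose independent uniform affine maps $\Phi_\pm:\mathbb F_q^2\to\mathbb F_q^3$. Give individual $(y,t)$ the record $(\Phi_y(t),y)$. A plane containing the image of $\Phi_+$, chosen from $\Phi_+$ alone, has expected loss $1/(2q)$.

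For $t\notin\ell$, both $\Phi_+(t)$ and $\Phi_-(t)$ are uniform given the sample. A learner's expected losses on these two individuals sum to one. Its expected population loss is thus at least $(1-1/q)/2$. Averaging over the maps gives $\mathcal E(P,H)\ge1/2-1/q$.

### D.2 Proof of Theorem 3

**Upper bound.** Let $D$ be the empirical law of the population and $\hat D$ the weighted sample law. For any majorization and every $f\in F\cup(-F)$,

$$
\hat Df-Df\le\hat D\tilde f-D\tilde f+\varepsilon\le\varepsilon+\Lambda\|\hat D\phi-D\phi\|.
$$

Apply Lemma A.1 and optimize the majorization.

**A dual witness.** Fix $0<r_0<r$ and a law $D$, and restrict $U$ to its support. A finite uniform $\eta$-net of $F\cup(-F)$ changes the infimum in the definition of $S_F$ by at most $2\eta$. We may therefore work with a finite submatrix $G$ of this class. Let $s$ be its infimum at $r_0$.

Eliminating the constants $a_f$ gives

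$$
s=\inf_M\max_\lambda\big\{\langle\lambda-\lambda_G\otimes D,\ G-M\rangle+r_0\gamma_2(M)\big\},
$$

where $\lambda$ ranges over laws on $G\times U$. The objective is convex in $M$ and affine in $\lambda$, and the set of laws is compact. By the minimax theorem, some $\lambda$ satisfies

$$
\gamma_2^*(\lambda-\lambda_G\otimes D)\le r_0,\qquad
\langle\lambda-\lambda_G\otimes D,G\rangle=s.
$$

Testing against sign matrices with identical rows shows that $\|\lambda_U-D\|_1\le r_0$. Thus $\nu=\lambda-\lambda_G\otimes\lambda_U$ has zero row and column sums and satisfies

$$
\gamma_2^*(\nu)\le2r_0,\qquad\langle\nu,G\rangle\ge s-r_0.
$$

Take $p_1,p_2$ from Lemma B.2 and put

$$
p=\frac{\lambda_G+p_1}2,\qquad Q=\frac{\lambda_U+p_2}2,\qquad \mu=p\otimes Q+\frac\nu4.
$$

Since $p\otimes Q\ge(\lambda_G\otimes\lambda_U)/4$, this is a law with marginals $p$ and $Q$. Lemma B.2 gives

$$
|\operatorname{Cov}_\mu(a,b)|\le r_0\|a\|_{L_2(p)}\|b\|_{L_2(Q)}.
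$$

Discard rows with $p_f=0$ and write $Q_f=\mu(\cdot\mid f)$. The operator $Tb(f)=Q_fb$ preserves constants and maps mean-zero functions to mean-zero functions with norm at most $r_0$. Decomposing each factor into these two subspaces shows that every tensor power of $T$ has the same bound on mean-zero functions. Moreover,

$$
\sum_fp_f(Q_f-Q)f\ge(s-r_0)/4. \tag{D.1}
$$

**The design.** Consider rows with $N$ columns of type $\star$ and $N$ columns of type $f$ for each $f$. Let $\Pi$ be the product law with factor $Q$ in each $\star$-column and $Q_f$ in each $f$-column. Choose a finite list of rows that contains the support of $\Pi$ and has empirical law within $\eta$ of $\Pi$ in $\ell_1$. The population consists of $m$ copies of this list.

To sample, draw $f_l\sim p$ independently for each $\star$-column $l$. For each of the $m$ lists, independently draw a row from the product law with factor $Q_{f_l}$ in $\star$-column $l$ and $Q_f$ in each $f$-column. Select a uniform occurrence of that row in the list.

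Fix scalar population values, and let $\tilde x$ be their average over all occurrences of a row. The conditional expectation of the sample mean given $(f_l)$ has mean $\Pi\tilde x$ and variance at most $r_0^2$, by the tensor bound. The conditional variance is at most $1/m$. The population mean is within $\eta$ of $\Pi\tilde x$. Hence the sample mean has error at most $\sqrt{r_0^2+1/m}+\eta$, which is at most $r$ for large $m$ and small $\eta$.

**The lower bound.** Let an individual's record be entry $k$ of its row. Choose $k$ uniformly among the $\star$-columns with probability $1/2$, and uniformly among the $f$-columns with probability $p_f/2$. The population law is then within $\eta$ of $Q$ or $Q_f$, respectively.

An evaluator clipped to $[-1,1]$ outputs $\hat L(\omega,\alpha_k)$, where $\omega$ is the draw of the design and $\alpha_k\in U^m$ is the sampled column. As $N\to\infty$, the empirical distribution of the $f$-columns converges in expected $\ell_1$ distance to $Q_f^{\otimes m}$. For the $\star$-columns, the limit is $\sum_fp_fQ_f^{\otimes m}$.

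Write $\|\cdot\|_F$ for the supremum norm over $F$. Errors are at most two, so, uniformly over evaluators, the average risk is at least

$$
\frac12\mathbb E\sum_{f,\alpha}p_fQ_f^{\otimes m}(\alpha)
\Big(\|\hat L(\omega,\alpha)-Q\|_F+\|\hat L(\omega,\alpha)-Q_f\|_F\Big)-\eta-o(1).
$$

The triangle inequality and (D.1) bound the first term below by $(s-r_0)/8$. Let $N\to\infty$ and $\eta\downarrow0$, and take the supremum over $G$ and $D$. Finally, let $r_0\uparrow r$, using $S_F(r_0)\ge(r_0/r)S_F(r)$. ∎

### D.3 Thresholds

Fix $D$ and put $d=\lceil1/r\rceil$. For each $j\in[d]$ and each orientation, take the largest half-line in the support of $D$ with mass at most $j/d$. Every half-line is contained in one of these sets with excess mass at most $1/d$. The chosen sets form two chains, so the dyadic representation in Appendix C.3 gives $\Lambda=O(\log d)$. Their $\pm1$ indicators yield $S_F(r)\le2/d+O(r\log d)=O(r\log(1/r))$ for $r\le1/2$.

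## E Connections to Related Approaches

**Randomly collected data.** The model is due to Chen, Valiant and Valiant [1]. Their least-squares result applies a mean estimator as a black box, and our upper bounds follow the same strategy. Brown-Cohen [2] gives faster algorithms and a sufficient condition for constant mean-estimation error. Qiao and Valiant [6, 7] obtain learning guarantees when the learner chooses a future time window. Those guarantees exploit the chronological structure and do not extend to all designs with the same mean-estimation error.

**Factorization and local privacy.** Linial and Shraibman [9, 10] relate approximate $\gamma_2$ norms and margins to communication and discrepancy. Pisier [11] studies a closely related decomposition, into a uniformly small part and a Hilbert-factorable part, for vector-valued extensions of operators with small $L_2$ norm. That theory concerns linear operators.

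Daniely and Feldman [12] show that margins limit noninteractive locally private learning. Edmonds, Nikolov and Ullman [13] and Edmonds, Nikolov and Pitassi [14] characterize query release and agnostic learning in that model through approximate factorization norms. Lemma B.3 follows their approach of turning a dual matrix into hard distributions. In those works, the privacy constraint prevents the learner from exploiting the records. Here the design must conceal the relevant information while keeping every mean estimable, which is the role of Lemmas B.4 and B.5.

**Other techniques.** The Gaussian identity in Lemma A.1 underlies the $\pi/2$ theorems of Rietz [15] and Nesterov [16], which [1] applies to estimators linear in the values. The tensor arguments follow Witsenhausen's treatment of maximal correlation [17]. Encoding a secret by a coordinate projection is the idea of the long code [18]. Dagan and Feldman [20] use moment matching to prove exponential lower bounds for noninteractive learning of linear models, which are related to the ReLU bound in Corollary 1.
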